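# A Sharp Interference Threshold for Weak Solutions of the MIMO Throughput Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the use of averaging matrix stochastic mirror descent (AM-SMD) in wireless networks, we ask when the MIMO throughput game has a weak solution, the point that this method is designed to find. Existing guarantees for the method rest on monotonicity, which can fail at high power however small the cross gains are. We give conditions that do not involve the powers. Let $S$ be the matrix of cross-to-direct gains and $\rho(S)$ its spectral radius. Suppose the direct channels have full row rank and each receiver has at most $n$ antennas. We prove three results. (i) A weighted weak solution exists at every power level if $\rho(S)<\max\{1/\sqrt{2n},\,4/(\sqrt n+200)\}$, and AM-SMD then converges with mean squared error $\mathcal O(1/\sqrt T)$. (ii) The threshold $4/\sqrt n$ is asymptotically exact, constant included. For a fixed number $N$ of links, its order is $n^{-(N-1)/(2N)}$. (iii) The dependence on $n$ disappears when the water levels of the links are balanced.

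## I. Introduction

A weak solution of the variational inequality $\mathrm{VI}(\mathcal X,F)$ is a point $X^*\in\mathcal X$ with $\langle F(X),X-X^*\rangle\ge0$ for all $X\in\mathcal X$. On a compact convex set, a monotone mapping always has one, but a general mapping need not.

Majlesinasab, Yousefian and Feizollahi [1] developed AM-SMD to compute weak solutions of monotone stochastic problems over semidefinite matrices. In their Corollary 1 they apply it to the MIMO throughput game, deducing monotonicity from the concavity of each player's payoff. That deduction is not valid in general. This raises a question: *how much interference can the game tolerate, uniformly in the powers, before its weak solution disappears?*

### A. Motivating example

There are $N$ links. Link $i$ has $m_i$ transmit antennas, $n_i$ receive antennas and power budget $p_i>0$. The channel from transmitter $j$ to receiver $i$ is $H_{ji}\in\mathbb C^{n_i\times m_j}$. Link $i$ chooses a covariance in
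$$\mathcal X_i=\{X_i\succeq0:\ \operatorname{tr}X_i=p_i\}$$
to maximize $R_i=\log\det W_i-\log\det W_{-i}$, where
$$W_i(X)=I+\sum_jH_{ji}X_jH_{ji}^\dagger,\qquad W_{-i}=W_i-H_{ii}X_iH_{ii}^\dagger .$$
Allowing $\operatorname{tr}X_i\le p_i$ does not change the Nash equilibria. They exist by concavity, and they are the solutions of $\mathrm{VI}(\mathcal X,F)$ with $\mathcal X=\prod_i\mathcal X_i$ and
$$F_i(X)=-H_{ii}^\dagger W_i(X)^{-1}H_{ii}.$$
As in [2], we measure interference by the matrix $S$ defined by
$$A_{ji}=H_{ii}^\sharp H_{ji},\qquad S_{ij}=\|A_{ji}\|_2^2\quad(j\ne i),\qquad S_{ii}=0 .$$

A small $S$ does not make $F$ monotone, even after each $F_i$ is multiplied by a weight $w_i>0$.

**Example 1.** Take two links with budget $p$ and
$$H_{11}=H_{22}=I_2,\qquad H_{12}=\sqrt\varepsilon\,I_2,\qquad H_{21}=\sqrt\varepsilon\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
At a diagonal profile and in the directions $x_i\operatorname{diag}(1,-1)$, the Jacobian of $(w_iF_i)$ has the quadratic form
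$$k_1x_1(x_1-\varepsilon x_2)+k_2x_2(x_2+\varepsilon x_1),\qquad k_i=w_i\operatorname{tr}W_i^{-2}.$$
Monotonicity therefore requires $\varepsilon^2(k_1-k_2)^2\le4k_1k_2$. Let $X_1=\operatorname{diag}(p,0)$ and $p\to\infty$. The ratio $\operatorname{tr}W_1^{-2}/\operatorname{tr}W_2^{-2}$ tends to $\infty$ for $X_2=\operatorname{diag}(0,p)$ and to $0$ for $X_2=\operatorname{diag}(p,0)$. So no weights work for large $p$, although $\rho(S)=\varepsilon$.

### B. Existing methods

Table I lists the closest guarantees.

**Table I. Comparison of guarantees**

| Reference | Scheme | Feedback | Condition | Holds at all powers |
|---|---|---|---|---|
| Scutari et al. [2] | Waterfilling | Exact | $\rho(S)<1$ | Yes |
| Scutari et al. [6] | Proximal best response | Exact | A test for monotonicity | No |
| Mertikopoulos and Moustakas [8] | Exponential learning | Noisy gradient | Common receiver | Yes |
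| Mertikopoulos et al. [9] | Exponential learning | Noisy gradient | Stability (assumed) | – |
| Majlesinasab et al. [1] | AM-SMD | Noisy gradient | Monotonicity (assumed) | – |
| **This paper** | AM-SMD | Noisy gradient | $\rho(S)<(4-o(1))/\sqrt n$ | Yes |

**Waterfilling schemes:** If the direct channels have full row rank and $\rho(S)<1$, the best-response map is a contraction and the equilibrium is unique [2, Theorem 5]. For parallel channels, Luo and Pang [3] gave an affine reformulation, and Hong and Garcia [4] made waterfilling robust to errors by averaging. These methods use measurements of the interference. Their analysis does not apply to iterations driven by unbiased gradient estimates.

**Monotone games:** Weighted monotonicity goes back to Rosen [5]. Scutari et al. [6] give a sufficient condition for monotonicity of the MIMO game, and this condition depends on the budgets. Stochastic learning with averaging on parallel channels is studied in [7].

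**Exponential learning methods:** Matrix exponential learning converges when all links share a receiver, because the game then has a potential [8]. In general games it converges under global variational stability, a strict form of the weak solution property [9], [10]. The test for global stability in [9] is definiteness of the Hessian of the game, which again implies monotonicity.

Our contributions are as follows.

*(i) Convergence without monotonicity:* Theorem 1 gives a weighted weak solution under conditions on $\rho(S)$ alone. Theorem 2 removes the dependence on $n$ for balanced networks, and Theorem 3 deduces convergence of AM-SMD. To our knowledge, no power-independent condition on the cross gains was previously available for these gradient schemes.

*(ii) Exactness of the threshold:* Theorem 4 gives matching counterexamples. In particular, the waterfilling condition $\rho(S)<1$ does not guarantee a weak solution, and it does not force no-regret play to converge.

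The Schur test in Lemma 2, the small-gain summation over links, and the Fenchel coupling argument in Theorem 3 are standard. The new ingredients are Lemmas 3–5 and the construction in Theorem 4.

Section II states the algorithm, and Section III contains the analysis. Section IV presents the examples, and Section V concludes.

**Notation.** For Hermitian matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$, and $A_+$ is the positive part. We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $H^\sharp$ for the pseudoinverse. For $v\in\mathbb R^N$ and positive weights $w$, let $\|v\|_w^2=\sum_iw_iv_i^2$.

## II. Algorithm outline

At iteration $t$, link $i$ receives a Hermitian estimate $\Phi_{i,t}$ of $F_i(X_t)$. Let $\mathcal F_t$ be the history before these estimates are drawn.

**Assumption 1.**

(a) Each $H_{ii}$ has full row rank, and $n_i\le n$, $m_i\le m$ for some integers $n,m\ge2$.

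(b) $\mathbb E[\Phi_{i,t}\mid\mathcal F_t]=F_i(X_t)$ and $\mathbb E[\|\Phi_{i,t}\|_2^2\mid\mathcal F_t]\le C^2$.

Let $\Lambda(Y)=e^Y/\operatorname{tr}e^Y$. Each link runs the scheme of [1] on its own block.

> **Algorithm 1 (AM-SMD).** Set $Y_{i,0}=0$. For $t=0,\dots,T-1$ and every link $i$, set
> $$X_{i,t}=p_i\Lambda(Y_{i,t}),\qquad Y_{i,t+1}=Y_{i,t}-\eta_t\Phi_{i,t},$$
> where the stepsizes $\eta_t>0$ are deterministic. Return $\overline X_T=\sum_{t<T}\eta_tX_t\big/\sum_{t<T}\eta_t$.

We use the following known consequences of the strong convexity of the quantum entropy.

**Lemma 1** ([9]; see also [1, Lemma 5]). *For a density matrix $U$ of order at most $m$, let*
$$\mathcal H(U,Y)=\operatorname{tr}(U\log U)+\log\operatorname{tr}e^Y-\langle U,Y\rangle .$$
*Then $\mathcal H\ge0$, $\mathcal H(U,0)\le\log m$, the map $\Lambda$ is Lipschitz, and for Hermitian $Y,Z$,*
$$\mathcal H(U,Y+Z)\le\mathcal H(U,Y)+\langle Z,\Lambda(Y)-U\rangle+\|Z\|_2^2 .$$

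## III. Convergence analysis

Assumption 1(a) is in force throughout this section. For $X^*\in\mathcal X$, put
$$V_i(X)=\langle F_i(X),X_i-X_i^*\rangle .$$

**Definition 1.** The point $X^*$ is a *weighted weak solution* if there are $w_i>0$ with $\sum_iw_iV_i\ge0$ on $\mathcal X$. It is *quadratically stable* if there are $w_i>0$ and $B>0$ with
$$\sum_iw_iV_i(X)\ge B\|X-X^*\|_F^2\qquad\text{for all }X\in\mathcal X.\tag{1}$$

**Remark 1.** The weights rescale the payoffs. They do not change the equilibria, and Algorithm 1 does not use them. Since $F$ is continuous, a weighted weak solution is an equilibrium. A quadratically stable point is the only equilibrium, because every equilibrium $X$ has $V_i(X)\le0$ for all $i$.

The weights come from the following lemma.

**Lemma 2.** *Let $s$ be a nonnegative $N\times N$ matrix and $r>\rho(s)$. There are positive vectors $y,w$ such that $s^\top y\le ry$ and $\|sv\|_w\le r\|v\|_w$ for all $v$.*

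*Proof.* The vectors $x=(rI-s)^{-1}\mathbf 1$ and $y=(rI-s^\top)^{-1}\mathbf 1$ are positive, with $sx\le rx$ and $s^\top y\le ry$. Put $w_i=y_i/x_i$. By Cauchy–Schwarz,
$$\sum_iw_i(sv)_i^2\le\sum_iw_i(sx)_i\sum_j\frac{s_{ij}v_j^2}{x_j}\le r^2\sum_jw_jv_j^2.\qquad\blacksquare$$

Fix an equilibrium $X^*$ and a profile $X\in\mathcal X$. The *water level* of link $i$ is $\mu_i=1/\|F_i(X^*)\|_2$. Define
$$Q_i=\frac{X_i}{\mu_i},\qquad Q_i^*=\frac{X_i^*}{\mu_i},\qquad D_i=Q_i-Q_i^*,\qquad E_i=\sum_{j\ne i}\frac{\mu_j}{\mu_i}A_{ji}D_jA_{ji}^\dagger .$$
Thus $D_i$ is the deviation of link $i$, and $E_i$ is the change in the interference it receives. Let $s_{ij}=S_{ij}\mu_j/\mu_i$. The matrices $s$ and $S$ are similar, so $\rho(s)=\rho(S)$ for all budgets.

Next we reduce $V_i$ to a sum of scalars. Fix $i$, drop that index, and set
$$L=\sqrt\mu\,W(X^*)^{-1/2}H_{ii},\qquad K=L^\dagger L,\qquad z=\operatorname{tr}((I-K)Q),$$
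$$\Sigma=W(X^*)^{-1/2}\,W(X)\,W(X^*)^{-1/2}.$$
Write $\widetilde M=LML^\dagger$ for any $M$. Choose an orthonormal eigenbasis of $\Sigma$, with eigenvalues $1+u_k>0$. Let $d_k$ and $e_k$ be the diagonal entries of $\widetilde D$ and $\widetilde E$ in this basis.

**Lemma 3.**

*(i) $K\preceq I$, $KQ^*=Q^*$, $Q^*\preceq I$ and $\operatorname{tr}Q\le n$. In particular, $\|L\|_2\le1$ and $z\ge0$.*

*(ii) $\Sigma=I+\widetilde D+\widetilde E\succeq\widetilde Q$. Hence $u_k=d_k+e_k$, $e_k\ge-1$ and $d_k\le n$.*

*(iii) $\sum_kd_k=-z$, and*
$$V=z+\sum_k\frac{d_ku_k}{1+u_k}.\tag{2}$$

*(iv) If $0\preceq M\preceq Q$, then $\|M-Q^*\|_F^2\le\|\widetilde M-\widetilde{Q^*}\|_F^2+2\|M\|_2\,z$.*

*Proof.* (i) The matrix $K=-\mu F_i(X^*)$ has largest eigenvalue $1$. At equilibrium, $X_i^*$ maximizes $\langle K,\cdot\rangle$ over $\mathcal X_i$, so $KQ^*=Q^*$. Hence $Q^*$ has the same nonzero eigenvalues as $\widetilde{Q^*}$. Moreover $\widetilde{Q^*}\preceq I_{n_i}$, because $H_{ii}X_i^*H_{ii}^\dagger\preceq W(X^*)$. Finally, $\operatorname{tr}Q=\operatorname{tr}Q^*$.

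(ii) Full row rank gives $H_{ji}=H_{ii}A_{ji}$, which yields the identity. The inequality is a restatement of $H_{ii}X_iH_{ii}^\dagger\preceq W(X)$. It follows that $I+\widetilde E=\Sigma-\widetilde Q+\widetilde{Q^*}\succeq0$. Also $\widetilde D\preceq\widetilde Q\preceq nI$.

(iii) Since $\operatorname{tr}D=0$ and $(I-K)Q^*=0$, we have $\operatorname{tr}\widetilde D=-z$. Therefore
$$V=-\operatorname{tr}(\Sigma^{-1}\widetilde D)=z+\operatorname{tr}((I-\Sigma^{-1})\widetilde D).$$

(iv) Put $Z=M-Q^*$ and use an eigenbasis of $K$, with eigenvalues $\kappa_a\in[0,1]$. Since $1-\kappa_a\kappa_b\le(1-\kappa_a)+(1-\kappa_b)$,
$$\|Z\|_F^2-\|\widetilde Z\|_F^2=\sum_{a,b}(1-\kappa_a\kappa_b)|Z_{ab}|^2\le2\operatorname{tr}((I-K)Z^2)=2\operatorname{tr}((I-K)M^2).$$
Now use $M^2\preceq\|M\|_2\,Q$. $\blacksquare$

The denominators in (2) can be arbitrarily small at high power. The constraint $e_k\ge-1$ nevertheless gives a uniform bound.

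**Lemma 4.** *For every link, $V_i\ge\frac1{2n}\|D_i\|_F^2-\|E_i\|_F^2$.*

*Proof.* We claim that if $e\ge-1$ and $u=d+e>-1$, then
$$\frac{du}{1+u}\ge\frac{d^2}{2+d_+}-e^2.\tag{3}$$
If $d\le0$, the left side is at least $du$, and $du+e^2=d^2+de+e^2\ge\frac34d^2$.

If $d>0$, put $y=-e\le1$. Then
$$\frac{d^2}{2+d}-\frac{du}{1+u}=\frac{d(2y-d)}{(2+d)(1+d-y)}.$$
For $y\le d$, the numerator is at most $y^2$ and the denominator is at least $2$. For $d<y\le1$, we have $1+d-y\ge d/y$, so the fraction is at most $y(2y-d)/2\le y^2$. This proves (3).

The off-diagonal entries of $\widetilde D$ and $-\widetilde E$ agree, and $2+(d_k)_+\le2n$. So (2) and (3) give
$$V\ge z+\tfrac1{2n}\|\widetilde D\|_F^2-\|\widetilde E\|_F^2 .$$
Apply Lemma 3(iv) with $M=Q$, and use $\|\widetilde E\|_F\le\|E\|_F$. $\blacksquare$

The factor $n$ arises when a link concentrates its power on a few directions. To obtain the exact constant, we track the concentrated part separately. Define
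$$P_i=(Q_i-3I)_+,\qquad\tau_i=\operatorname{tr}P_i,\qquad f_i=\|D_i-P_i\|_F,$$
$$a=s\tau,\qquad b=sf,\qquad c_i=\min\{a_i,\sqrt{a_i}\}.$$
Then $\tau_i\le n$ and $\|D_i\|_F\le\tau_i+f_i$. The next lemma is proved in the Appendix.

**Lemma 5.** *For every link there are $q_i\ge0$ and $g_i\in[0,1]$ such that, with $J_i=q_i^2+g_i^2$,*
$$V_i\ge J_i-a_ig_i-2b_i\sqrt{J_i}-2b_i^2,\tag{4}$$
$$\tau_i\le q_i^2,\qquad\tau_i\le\tfrac12\sqrt n\,q_i+a_i+\sqrt n\,b_i,\tag{5}$$
$$f_i\le4\sqrt{J_i}+b_i+c_i.\tag{6}$$

We now present the main result.

**Theorem 1.** *The game has a quadratically stable equilibrium for every choice of budgets if any one of the following holds:*

*(a) $\rho(S)<1/\sqrt{2n}$;*

*(b) $\rho(S)<4/(\sqrt n+200)$;*

*(c) $\rho(S)<n^{-(N-1)/(2N)}/(1400N^3)$.*

*Proof.* In each case, the weights below do not depend on $X$.

(a) Choose $\rho(S)<r<1/\sqrt{2n}$ and take $w$ from Lemma 2. Since $\|E_i\|_F\le\sum_js_{ij}\|D_j\|_F$, Lemma 4 gives
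$$\sum_iw_iV_i\ge\Big(\frac1{2n}-r^2\Big)\sum_iw_i\|D_i\|_F^2 .$$

(b) Choose $\rho(S)<r<4/(\sqrt n+200)$, so that $r<1/50$ and $r\sqrt n<4-200r$. Take $w$ from Lemma 2 and put
$$\mathcal J^2=\sum_iw_iJ_i=\|q\|_w^2+\|g\|_w^2 .$$
By (5), (6) and $c_i\le a_i$,
$$\|a\|_w\le\tfrac{r\sqrt n}2\|q\|_w+r\|a\|_w+4\|b\|_w,\qquad\|b\|_w\le r\big(4\mathcal J+\|a\|_w+\|b\|_w\big).$$
The second inequality gives $\|b\|_w\le(4\mathcal J+\|a\|_w)/49$. The first then gives $\|a\|_w\le2.6\,\mathcal J$. Substituting back,
$$\|b\|_w\le7r\mathcal J,\qquad\|a\|_w\le\tfrac{r\sqrt n}2\|q\|_w+31r\mathcal J .$$
Sum (4) with the weights $w_i$, and use $\|q\|_w\|g\|_w\le\mathcal J^2/2$:
$$\sum_iw_iV_i\ge\Big(1-\frac{r\sqrt n}4-31r-14r-98r^2\Big)\mathcal J^2\ge3r\mathcal J^2 .$$
By (5) and (6), $\|\tau+f\|_w$ is at most a constant multiple of $\sqrt n\,\mathcal J$. This proves (1).

(c) We have $a_ig_i\le c_i^2+J_i/4$ and $2b_i\sqrt{J_i}\le4b_i^2+J_i/4$. So (4) gives $V_i\ge J_i/2-c_i^2-6b_i^2$.

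Put $\Psi_i=\tau_i+f_i^2$, and note that $\Psi_i\ge\|D_i\|_F^2/(2n)$. By (5) and (6), $\Psi_i\le49J_i+3b_i^2+3c_i^2$. Using also $a_i\le N\max_js_{ij}\tau_j$ and $\tau_j\le n$, we obtain
$$V_i\ge\frac{\Psi_i}{100}-7(b_i^2+c_i^2)\ge\frac{\Psi_i}{100}-7N^2\sum_jG_{ij}\Psi_j,$$
where $G_{ij}=s_{ij}^2+\min\{s_{ij},ns_{ij}^2\}$. It suffices to show that $\rho(G)<1/(700N^2)$. The vector $y$ of Lemma 2, applied to $G$, then provides the weights.

Decomposing walks into cycles shows that $\rho(G)$ is at most $N$ times the largest geometric mean of $G$ along a simple cycle. Let $\epsilon=1/(1400N^3)$ and consider a cycle of length $\ell\le N$.

If $s_{ij}<\epsilon$ on all its edges, the mean is below $2\epsilon$. Otherwise one edge has $G_{ij}\le2s_{ij}^2/\epsilon$, and every other edge has $G_{ij}\le2ns_{ij}^2$. The product of the $s_{ij}$ along the cycle is at most $\rho(S)^\ell$. So the mean is at most $2n^{1-1/N}\rho(S)^2/\epsilon<2\epsilon$. Hence $\rho(G)<2N\epsilon=1/(700N^2)$. $\blacksquare$

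The dependence on $n$ is caused by unequal water levels. Let $\sigma_{ik}$ be the nonzero singular values of $H_{ii}$. The water level $\bar\mu_i$ of link $i$ in isolation is defined by $\sum_k(\bar\mu_i-\sigma_{ik}^{-2})_+=p_i$.

**Theorem 2.** *If $\sum_jS_{ij}\bar\mu_j<\bar\mu_i/15$ for all $i$, the game has a quadratically stable equilibrium, whatever $n$ and $N$ are.*

*Proof.* Work on the row space of $H_{ii}$, and let $\Gamma=H_{ii}^\sharp W_{-i}(X^*)H_{ii}^{\sharp\dagger}$. There $K=\mu_i(X_i^*+\Gamma)^{-1}$, so Lemma 3(i) gives the waterfilling formula $X_i^*=(\mu_iI-\Gamma)_+$. Since $X_j^*\preceq\mu_jI$,
$$0\preceq\Gamma-H_{ii}^\sharp H_{ii}^{\sharp\dagger}\preceq\Big(\sum_jS_{ij}\mu_j\Big)I .$$
By monotonicity of eigenvalues, $\bar\mu_i\le\mu_i\le\bar\mu_i+\sum_jS_{ij}\mu_j$. It follows that $\max_i\mu_i/\bar\mu_i\le15/14$. Hence every row sum of $s$ is below $r=1/14$.

By Lemma 2, choose $w>0$ with $s^\top w\le rw$, and put $\mathcal J^2=\sum_iw_iJ_i$. Since $\tau_i\le J_i$,
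$$\|c\|_w^2\le\sum_iw_ia_i\le r\mathcal J^2 .$$
Cauchy–Schwarz gives $b_i^2\le r\sum_js_{ij}f_j^2$. With (6), this yields
$$\|b\|_w\le r\|f\|_w\le r\big((4+\sqrt r)\mathcal J+\|b\|_w\big),$$
so $\|b\|_w\le\mathcal J/3$. Now (4) implies
$$\sum_iw_iV_i\ge\Big(1-\frac1{14}-\frac23-\frac29\Big)\mathcal J^2=\frac5{126}\mathcal J^2 .$$
Finally, $\|f\|_w\le5\mathcal J$ and $\|\tau\|_w^2\le n\mathcal J^2$, which gives (1). $\blacksquare$

Next, we derive the convergence of AM-SMD. The argument is that of [1], [9], with weights inserted.

**Theorem 3.** *Suppose Assumption 1 and (1) hold, and let $\Omega=\sum_iw_ip_i/B$. Then*
$$\mathbb E\|\overline X_T-X^*\|_F^2\le\Omega\,\frac{\log m+C^2\sum_{t<T}\eta_t^2}{\sum_{t<T}\eta_t}.$$
*For $\eta_t=C^{-1}\sqrt{\log m/T}$, the bound equals $2\Omega C\sqrt{\log m/T}$. If instead $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, then both $X_t$ and $\overline X_t$ converge to $X^*$ almost surely.*

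*Proof.* Let $\mathcal L_t=\sum_iw_ip_i\mathcal H(X_i^*/p_i,Y_{i,t})$. Lemma 1 and (1) give
$$\mathbb E[\mathcal L_{t+1}\mid\mathcal F_t]\le\mathcal L_t-B\eta_t\|X_t-X^*\|_F^2+B\Omega C^2\eta_t^2 .$$
Summing over $t$ and using convexity of the squared norm proves the bound.

For square-summable steps, the same inequality shows that $\sum_t\eta_t\|X_t-X^*\|_F^2<\infty$ almost surely. The martingale $\sum_t\eta_t(\Phi_t-F(X_t))$ also converges almost surely. Since $F$ is bounded and $\Lambda$ is Lipschitz, there is a constant $C'$ such that
$$\|X_{t'}-X_t\|_F\le C'\sum_{k=t}^{t'-1}\eta_k+o(1)\qquad(t\to\infty),$$
uniformly in $t'>t$.

Suppose $\|X_t-X^*\|_F\ge2\epsilon$ infinitely often. The distance then stays above $\epsilon$ on infinitely many disjoint windows whose total stepsizes are bounded below. This contradicts summability. So $X_t\to X^*$, and the averages follow. $\blacksquare$

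**Remark 2.** Call a sequence of profiles *no-regret* if, for every $i$,
$$\limsup_{T\to\infty}\ \max_{X_i'\in\mathcal X_i}\ \frac1T\sum_{t<T}\langle F_i(X_t),X_{i,t}-X_i'\rangle\le0 .$$
Under (1), every such sequence satisfies $\frac1T\sum_{t<T}\|X_t-X^*\|_F^2\to0$. The links may therefore use different online gradient methods.

## IV. Network examples

### A. A ring at the threshold

In the following network, one link concentrates its power and incurs regret of order $n$. The resulting interference lets the next link earn negative regret of order $n^2$ times the squared cross gain. Around a ring, these gains can exceed the losses.

**Theorem 4.** *Let $n\ge3$, $N\ge2$ and*
$$\rho>\frac4{\sqrt{n+1}}\,(2n+2)^{1/(2N)}.\tag{7}$$
*There is an $N$-link game with diagonal $n\times n$ channels, invertible direct channels and $\rho(S)=\rho$ that has no quadratically stable point. If $\rho<1$, this game has no weighted weak solution, and some no-regret sequence stays away from its unique equilibrium for a positive fraction of the time.*

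*Proof.* **The network.** Let $\Pi_k$ be the $k$th diagonal matrix unit, and read link indices modulo $N$. Take $\varepsilon\in(0,1)$ small, so that $\lambda=\rho^N\varepsilon^{1-N}\ge1$. Link $i$ interferes only with link $i+1$, through
$$A_i=\sqrt\varepsilon\,I\quad(i<N),\qquad A_N=\sqrt\lambda\,\Pi_2 .$$
Let $X_i^*=I/2$, except that the second diagonal entry of $X_N^*$ is $1/(4\lambda)$. Set $p_i=\operatorname{tr}X_i^*$ and
$$H_{ii}=(I-X_i^*-A_{i-1}X_{i-1}^*A_{i-1})^{-1/2},\qquad H_{i-1,i}=H_{ii}A_{i-1}.$$
The matrix in parentheses is positive definite, and $\rho(S)=(\varepsilon^{N-1}\lambda)^{1/N}=\rho$. With $D_i=X_i-X_i^*$,
$$F_i(X)=-(I+D_i+A_{i-1}D_{i-1}A_{i-1})^{-1}.$$
Thus $F_i(X^*)=-I$, and $X^*$ is an equilibrium. On diagonal profiles, (2) holds with $z=0$, where $d_k$ and $e_k$ are the entries of $D_i$ and $A_{i-1}D_{i-1}A_{i-1}$.

**The profiles.** In the profile $X^{(i)}$, only links $i$ and $i+1$ deviate from $X^*$. All other $V_j$ therefore vanish. Put $\Delta=(n\Pi_1-I)/2$, so that $\|\Delta\|_F^2=n(n-1)/4$.

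- For $i\le N-2$, take $D_i=\Delta$ and $D_{i+1}=-\varepsilon\Delta/2$. As $\varepsilon\to0$,
$$V_i=\frac{n(n-1)}{n+1},\qquad V_{i+1}=-(1+o(1))\frac{\varepsilon^2n(n-1)}{16}.$$
- For $i=N-1$, take $D_{N-1}=\Delta$ and $D_N=\frac{\varepsilon n}8(\Pi_3-\Pi_1)$. Since $A_ND_NA_N=0$,
$$V_{N-1}=\frac{n(n-1)}{n+1},\qquad V_N=-(1+o(1))\frac{\varepsilon^2n^2}{32}.$$
- For $i=N$, take $D_N=\delta(\Pi_2-\Pi_1)$ and $D_1=-\lambda D_N/4$. As $\delta\to0$ with $\varepsilon$ fixed,
$$V_N\le(2+o(1))\delta^2,\qquad V_1=-(1+o(1))\frac{\lambda^2\delta^2}8 .$$
When $N=2$, the feedback from link 1 adds a negative second-order term to $V_N$, so the bound still holds.

These profiles are feasible for small $\varepsilon$ and $\delta$. We have found positive numbers $\alpha_i,\beta_i$ with $V_i(X^{(i)})\le\alpha_i$ and $V_{i+1}(X^{(i)})=-\beta_i$. They satisfy
$$\prod_i\frac{\beta_i}{\alpha_i}\ge(1-o(1))\,\frac{\rho^{2N}}{32}\Big(\frac{n+1}{16}\Big)^{N-1}.$$
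By (7), we can fix first $\varepsilon$ and then $\delta$ so that this product exceeds $1$. There is then a positive probability vector $\pi$ with $\pi_{i+1}\alpha_{i+1}<\pi_i\beta_i$ for all $i$. Hence
$$\sum_l\pi_lV_i(X^{(l)})<0\qquad\text{for every }i.\tag{8}$$
So $X^*$ is not a weak solution for any weights. By Remark 1, no other point is quadratically stable. If $\rho<1$, the equilibrium is unique by [2], so there is no weighted weak solution at all.

**The no-regret sequence.** Let $\rho<1$. On traceless diagonal deviations $D$, consider the blockwise traceless part of $F(X^*+D)$. Its derivative at $0$ is invertible, because a kernel element satisfies $\|D_i\|_F\le\sum_jS_{ij}\|D_j\|_F$ for all $i$.

By the inverse function theorem, for small $\theta>0$ there is a profile $X^{(0)}=X^*+\mathcal O(\theta)$ such that
$$(1-\theta)F_i(X^{(0)})+\theta\sum_l\pi_lF_i(X^{(l)})$$
is a multiple of $I$ for every $i$. It is feasible because $X_i^*\succ0$.

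Play $X^{(0)},X^{(1)},\dots,X^{(N)}$ with limiting frequencies $1-\theta,\theta\pi_1,\dots,\theta\pi_N$. The limiting average regret of link $i$ is then the same against every $X_i'\in\mathcal X_i$. Against $X_i^*$, it equals
$$\mathcal O(\theta^2)+\theta\sum_l\pi_lV_i(X^{(l)}).$$
By (8), this is negative for small $\theta$. $\blacksquare$

Let $\rho_{n,N}$ be the supremum of all $r$ such that every $N$-link game satisfying Assumption 1(a) and $\rho(S)<r$ has a quadratically stable equilibrium. Let $\rho_n=\inf_{N\ge2}\rho_{n,N}$. Theorems 1 and 4 give the following.

**Corollary 1.** *For $n\ge3$,*
$$\max\Big\{\frac1{\sqrt{2n}},\ \frac4{\sqrt n+200}\Big\}\le\rho_n\le\frac4{\sqrt{n+1}}.$$
*Thus $\rho_n=4/\sqrt n+\mathcal O(1/n)$. For fixed $N\ge2$, $\rho_{n,N}=\Theta(n^{-(N-1)/(2N)})$.*

For $n\ge16$, the upper bound on $\rho_n$ is below $1$. The same bounds on $\rho_n$ then hold if quadratic stability is replaced by the existence of a weighted weak solution. They also hold if it is replaced by convergence of all no-regret sequences in the sense of Remark 2.

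### B. Seven hexagonal cells

Consider the seven-cell layout of [1]. Suppose $S_{ij}\le\varepsilon$ for adjacent cells and $S_{ij}=0$ otherwise. The adjacency graph is a wheel, with spectral radius $1+\sqrt7$.

By Theorems 1(a) and 3, AM-SMD converges for all budgets if $\varepsilon\le0.137$ when $n=2$, or if $\varepsilon\le0.096$ when $n=4$. If the links have equal budgets and their direct channels have the same singular values, Theorem 2 covers $\varepsilon<1/90$ for any number of antennas.

We make no claim about the random instances simulated in [1], whose cross channels are about as strong as the direct ones.

## V. Conclusion

With full-row-rank direct channels, the MIMO throughput game has a weighted weak solution at all powers up to an interference level of $4/\sqrt n+\mathcal O(1/n)$, and this level cannot be improved. Below it, AM-SMD converges even when the mapping is not monotone.

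The counterexample concerns weak solutions and general no-regret play. It does not show that Algorithm 1 itself diverges. Whether that algorithm converges whenever $\rho(S)<1$ remains open, as does the case of direct channels without full row rank.

## VI. Appendix

*Proof of Lemma 5.* Drop the link index. Splitting each $D_j$ as $P_j+(D_j-P_j)$ gives
$$\widetilde E=E'+E'',\qquad E'\succeq0,\qquad\operatorname{tr}E'\le a,\qquad\|E''\|_F\le b .$$
Define
$$\gamma_k=\max\Big\{\frac{u_k}{1+u_k},-3\Big\},\qquad h_k=u_k\gamma_k,$$
$$J=z+\sum_kh_k,\qquad g=\max\{0,\gamma_1,\gamma_2,\dots\}.$$
The truncation is active only when $u_k<-3/4$. Checking that range and its complement gives
$$\gamma_k^2\le4h_k,\qquad\min\{u_k,2\}^2\le3h_k.\tag{9}$$

For $u_k\ge0$, we have $h_k-\gamma_k^2=u_k^3/(1+u_k)^2\ge(u_k-2)_+$.

For $u_k=-v<0$, we have $h_k\ge\chi(v):=(4v^2-v)_+$. Indeed, $h_k\ge0$, and $h_k+v$ equals either $v/(1-v)$ or $4v$, both of which are at least $4v^2$.

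With $\tau_0=z+\sum_k(u_k-2)_+$, it follows that
$$q^2:=J-g^2\ge\tau_0+\sum_{u_k<0}\chi(-u_k).\tag{10}$$

*Proof of (4).* The $k$th term of (2) is at least $d_k\gamma_k$ unless $u_k<-3/4$ and $d_k>0$. In that exceptional case, $e_k\ge-1$ gives $d_k\le1+u_k$. The term is then at least $-1\ge d_k\gamma_k-1$.

In the exceptional case we also have $E''_{kk}\le e_k<-3/4$. So there are at most $2b^2$ exceptional indices, and
$$V\ge J-\sum_ke_k\gamma_k-2b^2 .$$
Since $E'\succeq0$, (9) gives $\sum_ke_k\gamma_k\le ag+2b\sqrt J$. This proves (4).

*Proof of (5).* Let $\Pi$ be the spectral projection of $Q$ for $(3,\infty)$, and let $\ell$ be its rank. Then $0\preceq\Pi Q\preceq Q$. The matrix $L\Pi QL^\dagger$ has rank at most $\ell$ and is dominated by $\Sigma$. Hence
$$\tau+3\ell=\operatorname{tr}(\Pi Q)\le z+\operatorname{tr}(L\Pi QL^\dagger)\le z+3\ell+\operatorname{tr}(\Sigma-3I)_+ .$$
So $\tau\le\tau_0\le q^2$.

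Next let $\nu=\sum_k(-u_k)_+$ and $\tau'=\min\{\tau,\nu\}$. By Lemma 3,
$$z+\sum_ku_k=\sum_ke_k\le a+\sqrt n\,b .$$
Thus $\tau\le\tau_0\le\nu+a+\sqrt n\,b$, which implies $\tau\le\tau'+a+\sqrt n\,b$.

On $[0,\infty)$, the function $\chi$ is convex and nondecreasing, with $\chi(0)=0$. Jensen's inequality and (10) give
$$q^2\ge\tau+n\chi(\nu/n)\ge\tau'+n\chi(\tau'/n)\ge\frac{4\tau'^2}n .$$
So $\tau'\le\frac12\sqrt n\,q$, which proves (5).

*Proof of (6).* Let $M=Q-P$, $\Theta=\widetilde M-\widetilde{Q^*}$ and $x=\|\Theta\|_F$. Then $-I\preceq\Theta\preceq3I$, and
$$\Theta=\operatorname{diag}(\min\{u_k,2\})+\operatorname{diag}((u_k-2)_+)-\widetilde P-E''-E' .$$
Take the inner product with $\Theta$. By (9) and $\tau\le\tau_0\le J$,
$$x^2\le x\sqrt{3J}+3J+J+xb+a\min\{1,x\}.$$
Suppose $x>3.1\sqrt J+b+c$. Then $4J\le1.3\,x\sqrt J$ and $a\min\{1,x\}\le cx$. Dividing by $x$ gives $x\le(\sqrt3+1.3)\sqrt J+b+c$, a contradiction.

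Hence $x\le3.1\sqrt J+b+c$. Lemma 3(iv) gives $f^2\le x^2+6z\le x^2+6J$. Since $3.1^2+6<16$, the triangle inequality yields (6). $\blacksquare$

## References

[1] N. Majlesinasab, F. Yousefian, and M. J. Feizollahi, "A first-order method for monotone stochastic variational inequalities on semidefinite matrix spaces," arXiv:1809.09155, 2018.

[2] G. Scutari, D. P. Palomar, and S. Barbarossa, "The MIMO iterative waterfilling algorithm," *IEEE Transactions on Signal Processing*, vol. 57, no. 5, pp. 1917–1935, 2009.

[3] Z.-Q. Luo and J.-S. Pang, "Analysis of iterative waterfilling algorithm for multiuser power control in digital subscriber lines," *EURASIP Journal on Advances in Signal Processing*, 2006.

[4] M. Hong and A. Garcia, "Averaged iterative water-filling algorithm: Robustness and convergence," *IEEE Transactions on Signal Processing*, vol. 59, no. 5, 2011.

[5] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, no. 3, pp. 520–534, 1965.

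[6] G. Scutari, F. Facchinei, J.-S. Pang, and D. P. Palomar, "Real and complex monotone communication games," *IEEE Transactions on Information Theory*, vol. 60, no. 7, 2014.

[7] X. Lin and T.-M. Lok, "Learning equilibrium play for stochastic parallel Gaussian interference channels," arXiv:1103.3782, 2011.

[8] P. Mertikopoulos and A. L. Moustakas, "Learning in an uncertain world: MIMO covariance matrix optimization with imperfect feedback," *IEEE Transactions on Signal Processing*, vol. 64, no. 1, pp. 5–18, 2016.

[9] P. Mertikopoulos, E. V. Belmega, R. Negrel, and L. Sanguinetti, "Distributed stochastic optimization via matrix exponential learning," *IEEE Transactions on Signal Processing*, vol. 65, no. 9, pp. 2277–2290, 2017.

[10] P. Mertikopoulos and Z. Zhou, "Learning in games with continuous action sets and unknown payoff functions," *Mathematical Programming*, vol. 173, pp. 465–507, 2019.
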